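# A short proof of the private minimax rate for a pointwise treatment effect in a scalar binary model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the known minimax orders for pure differentially private estimation of a treatment effect at one point, and for connected intervals with uniform 90% coverage. Treatment and outcome are binary, the covariate has a density between 1/2 and 3/2 on $[0,1]$, and the propensity lies between 1/4 and 3/4. The propensity and control regression are Hölder of order 1/10 and the contrast is Lipschitz, all with radius 3. For $n\ge2$ independent records and budget $0<\epsilon\le1$, the optimal absolute risk and the optimal expected length at the point 1/2 both have order

$$\min\big\{1,\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}\big\}.$$

The first two lower bounds come from one second-derivative estimate, applied to a log-likelihood ratio and to the probability of an output event. The lower-bound proof needs no coupling, graph decomposition, tree count or concentration inequality. The upper bounds are proved for the original procedures. All four constants in the matching bounds improve.

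## 1 Introduction

This paper reproves the main theorems of the source paper [S], for the same model, parameter range and procedures. The model has binary treatment and outcome, a scalar covariate with bounded positive density, fixed overlap, nuisance regressions of Hölder order 1/10, and a Lipschitz contrast. For $n\ge2$ and $0<\epsilon\le1$, write

$$r=r(n,\epsilon)=\min\big\{1,\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}\big\}.$$

Theorems 2 and 3 of [S] place the private minimax absolute risk in $[2^{-20}r,2^{18}r]$ and the optimal honest expected length in $[2^{-20}r,2^{22}r]$. The proof below gives $[2^{-8}r,2^{17}r]$ and $[2^{-7}r,2^{20}r]$.

The difficult part is the converse, which compares a null law with a mixture of alternatives indexed by random signs. Neighboring signs act on overlapping regions, so the mixture does not split over cells. The source treats this twice. For the term $n^{-1/4}$ it bounds a chi-square divergence by an exponential-moment inequality. For the term $(n^2\epsilon)^{-1/7}$ it builds a random graph on the records, couples the two laws on each component, and controls component sizes by counting labelled trees.

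Here the signs are switched on one at a time. The expectation of a statistic $\varphi$ is a polynomial in the means of the signs. Its second derivative in one sign integrates $\varphi$ against a zero-mass measure in two records, so only the non-additive dependence of $\varphi$ on those two records matters (Lemma 2). For the probability of a private output event, this dependence is at most $\epsilon$. For the log-likelihood ratio, it is controlled by a posterior covariance, which has the order of the target separation $t$. The two choices give $O(\epsilon n^2t^7)$ for total variation and $O(n^2t^8)$ for Kullback–Leibler divergence. These are the two required scales.

The upper bound also shortens. One deletion bound gives both privacy and variance, and conditioning on the covariates gives the bias. A direct inequality for the clipped ratio removes the need for an upper bound on occupancy.

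Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 state the procedures and theorems, and Section 6 discusses scope. The appendices contain all proofs.

## 2 Related work

The closest work is [S], which contains the only earlier proof of the private result known to me. The theorem statements and the release are from that paper. So are the identities (1) and (2) below, the direct alternative, and the idea of placing one random perturbation in the propensity and both arm means, with variance equal to the contrast. I replace its cosine profiles by square roots of hat functions, which makes the smoothness check immediate. The main change is that Lemmas 2 and 3 replace its mixture comparisons [S, Lemmas 4–6].

Without privacy, the exponent 1/4 is a case of the rate of Kennedy et al. [2024]. Hou and Li [2026, Theorem 4.6] obtain the corresponding lower bound under uniform design. Shen et al. [2020] study the related problem of variance estimation through close pairs. For that problem, Aronow and Lopatto [2026] use overlapping weights whose squares sum to one, and they too compare samples through the components of a graph.

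Sign mixtures are a classical source of lower bounds [Birgé and Massart, 1995; Paninski, 2008]. The Hellinger bound of Robins et al. [2009] assigns each latent coordinate its own cell of a partition, which Lemma 3 does not require. Private lower bounds commonly use Hamming couplings [Acharya et al., 2018, 2021], and Kim [2026] combines these with a transport inequality. For Paninski's family, Lemma 3(a) gives the same order as the sparse-range coupling of Acharya et al. [2018].

The tools used here are standard. Lemma 2 applies Lindeberg's replacement method [see Chatterjee, 2006] after extending the one-record density multilinearly in the signs. Bounding a divergence through regularity of a log-density has a first-order precedent in Polyanskiy and Wu [2016]. The final reductions are Le Cam's two-point argument [see Tsybakov, 2009] and the interval argument of Low [1997], as also used in [S].

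## 3 Observation model and decision criteria

### 3.1 Records and the statistical class

A causal law $P$ describes a covariate $X\in[0,1]$ and binary variables $A,Y(0),Y(1),Y$. The observed record $Z=(X,A,Y)$ lies in $\mathcal O=[0,1]\times\{0,1\}^2$ and has law $P^{\rm obs}$. The dataset $D=(Z_1,\dots,Z_n)$ has law $(P^{\rm obs})^{\otimes n}$. For selected versions of the regressions, write

$$e(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E_P[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0 .$$

The target is $\theta=\theta(P)=\tau(x_0)$, with $x_0=1/2$.

**Definition 1 (The class $\mathcal P$).** A law belongs to $\mathcal P$ when the following hold.

- **(Causal conditions.)** $Y=Y(A)$ almost surely, and $(Y(0),Y(1))$ is independent of $A$ given $X$.
- **(Design.)** $X$ has a measurable density lying in $[1/2,3/2]$ almost everywhere.
- **(Overlap.)** $1/4\le e\le3/4$.
- **(Smoothness.)** For all $x,x'$, both $|e(x)-e(x')|$ and $|\mu_0(x)-\mu_0(x')|$ are at most $3|x-x'|^{1/10}$, and $|\tau(x)-\tau(x')|\le3|x-x'|$.

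By the design and overlap conditions, $P^{\rm obs}$ determines each $\mu_a$ Lebesgue-almost everywhere, with values in $[0,1]$. Since $\tau$ is continuous, $P^{\rm obs}$ determines $\theta$, and $|\theta|\le1$.

### 3.2 Privacy, risk and honest length

A Markov kernel $M$ from $\mathcal O^n$ to a standard Borel space is *$\epsilon$-private* if $M(D,E)\le \exp(\epsilon)M(D',E)$ for all events $E$ and all $D,D'$ differing in one record. Write $MQ$ for its output law when $D\sim Q$.

**Definition 2 (Decision criteria).** Set

$$R_{n,\epsilon}=\inf_T\sup_{P\in\mathcal P}E|T-\theta(P)|,\qquad H_{n,\epsilon}=\inf_I\sup_{P\in\mathcal P}E\,\mathrm{Leb}(I).$$

Here $T$ ranges over real-valued $\epsilon$-private kernels. The kernel $I$ is $\epsilon$-private, outputs a connected interval, and satisfies $\Pr\{\theta(P)\in I\}\ge9/10$ for every $P\in\mathcal P$. Intervals are coded by their endpoints and endpoint-inclusion flags. Expectations and probabilities include the randomness of the kernel.

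## 4 The within-cell pair release

The following procedures are those of [S, Algorithms 1–3]. Fix $0<h\le1/4$ and an integer $k\ge2$. Partition $[x_0-h,x_0+h]$ into intervals $C_1,\dots,C_k$ of width $\delta=2h/k$, and let $N_j$ count the records with covariate in $C_j$. Put

$$\mathcal A=nh\min\{1,n\delta\},\qquad d_0=\frac{3\mathcal A}{64},\qquad V=2^{20}\big(h^2+\delta^{2/5}+\mathcal A^{-1}+(\epsilon\mathcal A)^{-2}\big).$$

The pair kernels are $K_N(Z,Z')=(A-A')(Y-Y')$ and $K_D(Z,Z')=(A-A')^2$. Let $\mathrm{clip}_{[a,b]}$ denote projection onto $[a,b]$.

**Algorithm 1 (Local ratio and interval).**

1. For $\bullet\in\{N,D\}$, compute
$$S_\bullet=\sum_{j:\,N_j\ge2}\ \frac{2}{N_j-1}\sum_{\substack{i<l\\X_i,X_l\in C_j}}K_\bullet(Z_i,Z_l).$$
Expanding the inner sums gives the cell-total formulas in [S].
2. Release $\tilde S_\bullet=S_\bullet+\xi_\bullet$, where $\xi_N,\xi_D$ are independent centered Laplace variables of scale $12/\epsilon$.
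3. With $B=\max\{d_0,\tilde S_D\}$ and $\rho=\sqrt{10V}$, output
$$\hat T=\mathrm{clip}_{[-1,1]}(\tilde S_N/B),\qquad \hat I=[-1,1]\cap[\hat T-\rho,\hat T+\rho].$$

**Algorithm 2 (Tuning and inversion).**

1. If $r\ge1/8$, output $\hat T^*=0$ and $\hat I^*=I^*=[-1,1]$.
2. Otherwise, let $\hat T^*,\hat I^*$ be the outputs of Algorithm 1 with $h=2^{-\lceil\log_2(1/r)\rceil}$ and $k=2h^{-4}$. Let $I^*$ be the interval hull of
$$\{\vartheta\in[-1,1]:|\mathrm{clip}_{[-B,B]}(\tilde S_N)-\vartheta B|\le\rho B\},$$
or $[-1,1]$ if this set is empty.

**Theorem 1 (Local guarantees).** Let $n,k\ge2$, $0<\epsilon\le1$ and $0<h\le1/4$. The release $(\tilde S_N,\tilde S_D)$ and the outputs $\hat T,\hat I$ are $\epsilon$-private. For every $P\in\mathcal P$,

$$E(\hat T-\theta)^2\le V,\qquad \Pr\{\theta\in\hat I\}\ge9/10,\qquad \mathrm{Leb}(\hat I)\le\min\{2,2\sqrt{10V}\}.$$

## 5 Matching bounds for estimation and honest intervals

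**Theorem 2 (Private absolute risk).** For every integer $n\ge2$ and every $0<\epsilon\le1$, the estimator $\hat T^*$ is $\epsilon$-private and

$$2^{-8}r\le R_{n,\epsilon}\le\sup_{P\in\mathcal P}E|\hat T^*-\theta(P)|\le2^{17}r .$$

**Theorem 3 (Private honest length).** For every integer $n\ge2$ and every $0<\epsilon\le1$, we have $I^*=\hat I^*$. This interval is $\epsilon$-private, has coverage at least $9/10$ at every $P\in\mathcal P$, and satisfies

$$2^{-7}r\le H_{n,\epsilon}\le\sup_{P\in\mathcal P}E\,\mathrm{Leb}(I^*)\le2^{20}r .$$

Consequently $2^{-24}R_{n,\epsilon}\le H_{n,\epsilon}\le2^{28}R_{n,\epsilon}$.

Together these statements imply Theorems 1–3 of [S]. Since $\min\{1,(n\epsilon)^{-1/2}\}\le r\le(n\epsilon)^{-1/7}$, they also give its consistency criterion. Along budgets $\epsilon_n\in(0,1]$, each of $R_{n,\epsilon_n}$ and $H_{n,\epsilon_n}$ tends to zero exactly when $n\epsilon_n\to\infty$.

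## 6 Discussion and limitations

The two proofs differ in the following steps.

| Step | Proof in [S] | Proof here |
|---|---|---|
| Lower bound $n^{-1/4}$ | Chi-square overlap and an exponential-moment inequality | Lemma 2 for the log-likelihood ratio |
| Lower bound $(n^2\epsilon)^{-1/7}$ | Graph factorization, component expansions, measurable coupling, Cayley's formula | Lemma 2 for an output probability |
| Choice of prior | Regime analysis with a sparsity check | Smallest of three bounds valid for all $n$ |
| Bias and variance | Cell-membership conditioning and replacement copies | Covariate conditioning and one deletion bound |

Beyond elementary probability, the proof imports only the Efron–Stein and Pinsker inequalities, each stated where it is used. It invokes no lemma of [S].

The theorems concern only the class in Definition 1. The procedures are unchanged, so the interval remains very conservative at practical sample sizes. The source reports a Lean verification relative to three cited results; the present proof has not been machine-checked.

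# Appendices

## A Upper-bound ingredients

Call a record *partnered* if its covariate lies in a cell containing another record. Let $W$ be the expected number of partnered records, and write $\bar S_\bullet=ES_\bullet$.

**Lemma 1 (Stability and moments).** Under the conditions of Theorem 1, replacing one record of any dataset changes each $S_\bullet$ by at most 6. For every $P\in\mathcal P$,

$$\mathrm{Var}(S_\bullet)\le9W,\qquad \bar S_D\ge\tfrac38W,\qquad|\bar S_N-\theta\bar S_D|\le(3h+24\delta^{1/5})\bar S_D,\qquad W\ge\mathcal A/5 .$$

*Proof.* 1. *Deletion.* Let $F_s$ be the contribution to $S_\bullet$ of a cell holding $z_1,\dots,z_s$. Then $F_0=F_1=0$, and $|F_s|\le s$ because $|K_\bullet|\le1$. For $s\ge1$,

$$F_{s+1}-F_s=\frac2s\sum_{i\le s}K_\bullet(z_i,z_{s+1})-\frac{F_s}{s}.\tag{1}$$

The kernels are symmetric, so deleting any record changes $S_\bullet$ by at most 3, and by zero unless that record is partnered. A replacement is a deletion followed by an insertion, which gives the bound 6.

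2. *Variance.* The Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1] states that a square-integrable function $S$ of independent variables satisfies $\mathrm{Var}(S)\le\sum_iE(S-S^{(i)})^2$, whenever each $S^{(i)}$ is a square-integrable function of the variables other than the $i$th. Take $S^{(i)}$ to be the statistic with record $i$ deleted. By step 1, the sum is at most $9W$.

3. *Means.* Take two independent records with covariates $x,x'$ in one cell. Evaluate unprimed functions at $x$ and primed functions at $x'$. Overlap gives

$$d:=E[K_D\mid x,x']=e(1-e')+e'(1-e)=\tfrac12-2(e-\tfrac12)(e'-\tfrac12)\ge\tfrac38 .$$

Since $E[Y\mid X,A]=\mu_0(X)+A\tau(X)$,

$$E[K_N\mid x,x']=(e-e')(\mu_0-\mu_0')+e(1-e')\tau+e'(1-e)\tau' .\tag{2}$$

Smoothness then yields

$$\big|E[K_N\mid x,x']-\theta d\big|\le9\delta^{1/5}+3hd\le(3h+24\delta^{1/5})d .$$

The pair weights $2/(N_j-1)$ are nonnegative, depend only on the covariates, and sum to the number of partnered records. Condition on all covariates, sum the two inequalities with these weights, and take expectations. This proves both assertions about the means.

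4. *Occupancy.* Each $c_j=P(X\in C_j)$ is at least $\delta/2$. Hence $\sum_jc_j\ge h$ and $(1-c_j)^{n-1}\le\exp(-n\delta/4)\le(1+n\delta/4)^{-1}$. Therefore

$$W=\sum_jnc_j\{1-(1-c_j)^{n-1}\}\ge nh\,\frac{n\delta}{4+n\delta}\ge\frac{\mathcal A}5.\qquad\square$$

## B Sign replacement and lower-bound experiments

### B.1 One comparison for sign mixtures

Let $n\ge2$, let $\nu$ be a probability law on $\mathcal O$, and let $p_\lambda$, $\lambda\in\{-1,1\}^m$, be probability densities with respect to $\nu$. Write $E_\lambda$ for the uniform average and $\|\cdot\|_1$ for the norm of $L^1(\nu)$. Throughout this subsection, assume:

- **(Centering.)** $E_\lambda p_\lambda=1$.
- **(Effect of one sign.)** $\|p_\lambda-p_{\lambda'}\|_1\le2\beta$ whenever $\lambda,\lambda'$ differ in one coordinate.

Define

$$Q_0=\nu^{\otimes n},\qquad Q=E_\lambda(p_\lambda\nu)^{\otimes n},\qquad \Lambda=\binom n2m\beta^2 .$$

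**Definition 3 (Approximate additivity).** A bounded measurable function $\varphi$ on $\mathcal O^n$ is *$\gamma$-additive* if the following holds. For any positions $i\ne l$ and any fixed values of the other records, there are bounded measurable $f,g$ with $|\varphi-f(z_i)-g(z_l)|\le\gamma$ for all $z_i,z_l$.

**Lemma 2 (Sign replacement).** If $\varphi$ is $\gamma$-additive, then $|E_Q\varphi-E_{Q_0}\varphi|\le\Lambda\gamma$.

*Proof.* 1. *Interpolation.* For $s\in[-1,1]^m$, set

$$q_s=\sum_\lambda p_\lambda\prod_{j=1}^m\frac{1+s_j\lambda_j}2,\qquad F(s)=\int\varphi\,\prod_{i=1}^nq_s(z_i)\,dQ_0 .$$

Each $q_s$ is a probability density, with $q_0=1$ and $q_\lambda=p_\lambda$. Thus $F$ is a polynomial, and the difference to be bounded is $E_\lambda F(\lambda)-F(0)$.

2. *Second derivative.* The density $q_s$ is affine in $s_j$. Its slope $\dot q$ is a convex combination of functions $(p_\lambda-p_{\lambda'})/2$, where $\lambda,\lambda'$ differ only at $j$. Hence $\int\dot q\,d\nu=0$ and $\|\dot q\|_1\le\beta$. The product rule gives

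$$\frac{\partial^2F}{\partial s_j^2}=\sum_{i\ne l}\int\varphi\;\dot q(z_i)\,\dot q(z_l)\prod_{i'\ne i,l}q_s(z_{i'})\,dQ_0 .$$

Integrate first in $z_i,z_l$. Because $\dot q$ has integral zero, subtracting $f(z_i)+g(z_l)$ from $\varphi$ leaves this inner integral unchanged. Its absolute value is therefore at most $\gamma\beta^2$. The remaining factors are probability densities, so $|\partial^2F/\partial s_j^2|\le n(n-1)\beta^2\gamma$ on the whole cube.

3. *Replacement.* Any polynomial $G$ satisfies $|\tfrac12G(1)+\tfrac12G(-1)-G(0)|\le\tfrac12\max_{[-1,1]}|G''|$, by Taylor's theorem. Replacing $s_j=0$ by an independent fair sign thus changes the mean of $F$ by at most $\binom n2\beta^2\gamma$, whatever the other coordinates are. Make this replacement for $j=1,\dots,m$ in turn. $\square$

Parts (a) and (b) of the next lemma are the two applications. Part (c) is the usual bound for product laws.

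**Lemma 3 (Private and nonprivate comparisons).** Let $M$ be $\epsilon$-private.

- **(a)** $d_{\rm TV}(MQ,MQ_0)\le\epsilon\Lambda$.
- **(b)** If $|p_\lambda-1|\le\eta<1/2$ everywhere for all $\lambda$, then $\mathrm{KL}(Q\,\|\,Q_0)\le\Lambda\eta^2/(1-2\eta)$.
- **(c)** For any probability density $p$ with respect to $\nu$, $d_{\rm TV}\big(M(p\nu)^{\otimes n},MQ_0\big)\le n\epsilon\|p-1\|_1$.

*Proof.* 1. *Output probabilities.* Fix an output event $E$ and let $\varphi(D)=M(D,E)$. If $D,D'$ differ in one record, then

$$\varphi(D)-\varphi(D')\le\{1-\exp(-\epsilon)\}\varphi(D)\le\epsilon .$$

Freezing any one record at a fixed value therefore changes $\varphi$ by at most $\epsilon$. In particular $\varphi$ is $\epsilon$-additive, and Lemma 2 gives (a).

For (c), change the law of the records from $\nu$ to $p\nu$ one at a time. Step $i$ integrates $\varphi$ against $p(z_i)-1$, which has integral zero. Subtracting the version of $\varphi$ with $z_i$ frozen bounds that step by $\epsilon\|p-1\|_1$.

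2. *Log-likelihood ratio.* Let $L=dQ/dQ_0=E_\lambda\prod_ip_\lambda(z_i)$. Its logarithm is bounded, and Jensen's inequality gives $E_{Q_0}\log L\le0$. Hence

$$\mathrm{KL}(Q\,\|\,Q_0)\le E_Q\log L-E_{Q_0}\log L .$$

Fix all records except $z_i,z_l$. Let $\pi$ be the distribution of $\lambda$ proportional to $\prod_{i'\ne i,l}p_\lambda(z_{i'})$, and put $\bar p=E_\pi p_\lambda\in[1-\eta,1+\eta]$. For some $c>0$ not depending on $z_i,z_l$,

$$L=c\,E_\pi[p_\lambda(z_i)p_\lambda(z_l)]=c\,\bar p(z_i)\,\bar p(z_l)\,(1+\zeta),\qquad \zeta=\frac{\mathrm{Cov}_\pi\big(p_\lambda(z_i),p_\lambda(z_l)\big)}{\bar p(z_i)\bar p(z_l)} .$$

Both variables in the covariance have variance at most $\eta^2$, so $|\zeta|\le\eta^2/(1-\eta)^2<1$. It follows that

$$|\log(1+\zeta)|\le\frac{|\zeta|}{1-|\zeta|}\le\frac{\eta^2}{1-2\eta}.$$

Thus $\log L$ is $\eta^2/(1-2\eta)$-additive, and Lemma 2 gives (b). $\square$

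### B.2 The causal alternatives

Fix $0<t\le1/64$. Let $J=\{j\in\mathbb Z:|j|<t^{-4}\}$, which has $m\le3t^{-4}$ elements. For $j\in J$ and $\lambda\in\{-1,1\}^J$, define

$$g_j(x)=\Big(1-\Big|\frac{x-x_0}{t^5}-j\Big|\Big)_+,\qquad \psi_j=\sqrt{(t-|j|t^5)\,g_j},\qquad \tau=\sum_{j\in J}\psi_j^2,\qquad a_\lambda=\sum_{j\in J}\lambda_j\psi_j .$$

The function $\tau$ is the piecewise linear interpolant of the tent $(t-|x-x_0|)_+$ on the grid $x_0+t^5\mathbb Z$. It is therefore 1-Lipschitz, with $0\le\tau\le t$ and $\tau(x_0)=t$.

**Definition 4 (Null and alternatives).** Let $X$ be uniform. Given $X$, draw $A,Y(0),Y(1)$ as independent Bernoulli variables with respective means

$$\frac{1+a(X)}2,\qquad\frac{1-a(X)-\tau(X)}2,\qquad\frac{1-a(X)+\tau(X)}2,$$

and set $Y=Y(A)$. The choice $a=a_\lambda$ defines $P_\lambda$, and $a=0$ defines the direct alternative $P_1$. The null $P_0$ has all three means equal to $1/2$.

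Take $\nu=P_0^{\rm obs}$, and let $p_\lambda$ and $p_1$ be the densities of $P_\lambda^{\rm obs}$ and $P_1^{\rm obs}$ with respect to $\nu$.

**Lemma 4 (Properties of the family).** All these laws belong to $\mathcal P$, with $\theta(P_0)=0$ and $\theta(P_\lambda)=\theta(P_1)=t$. The assumptions of Section B.1 hold with $\beta=4t^{11/2}$. Moreover,

$$\Lambda\le24n^2t^7,\qquad|p_\lambda-1|\le3\sqrt t,\qquad\|p_1-1\|_1\le3t^2 .$$

*Proof.* 1. *Membership.* At most two of the $\psi_j$ are nonzero at any point. Hence $a_\lambda^2\le2\tau$ and $|a_\lambda|\le\sqrt{2t}<1/4$. The Bernoulli means are thus valid, and overlap holds.

Since $g_j$ takes values in $[0,1]$ and is $t^{-5}$-Lipschitz,

$$|\psi_j(x)-\psi_j(x')|\le\sqrt t\,|g_j(x)-g_j(x')|^{1/2}\le\sqrt t\,|g_j(x)-g_j(x')|^{1/10}\le|x-x'|^{1/10}.$$

At most four indices contribute to $a_\lambda(x)-a_\lambda(x')$. The propensity and control mean therefore have Hölder constants at most $2$ and $5/2$. The contrast is $\tau$ under each alternative and zero under the null. The design and causal conditions hold by construction.

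2. *Densities.* Write $u=2A-1$ and $v=2Y-1$. Under an alternative, $E[u\mid X]=a$ and $E[v\mid X,u]=u\tau-a$. Its density is therefore

$$p=(1+ua)\{1+v(u\tau-a)\}=1+(u-v+v\tau)\,a+uv\,(\tau-a^2).\tag{3}$$

The identities $E_\lambda a_\lambda=0$ and $E_\lambda a_\lambda^2=\tau$ give centering. Since $|u-v+v\tau|\le2$ and $|\tau-a_\lambda^2|\le t$, we have $|p_\lambda-1|\le2\sqrt{2t}+t\le3\sqrt t$. For $a=0$, equation (3) gives $\|p_1-1\|_1=\int\tau\le mt\cdot t^5\le3t^2$.

3. *One sign.* On $|a|\le1/4$, the derivative of (3) in $a$ is at most 3 in absolute value. Flipping $\lambda_j$ changes $a_\lambda$ by $\pm2\psi_j$, so

$$\|p_\lambda-p_{\lambda'}\|_1\le6\int\psi_j\le6\sqrt t\int\sqrt{g_j}\le6\sqrt t\cdot\tfrac43t^5=2\beta .$$

Finally, $\Lambda\le\tfrac12n^2\cdot3t^{-4}\cdot16t^{11}=24n^2t^7$. $\square$

## C Testing priors for all budgets

**Lemma 5 (Indistinguishable targets).** Let $n\ge2$, $0<\epsilon\le1$ and $t=r/64$, and let $Q_0=(P_0^{\rm obs})^{\otimes n}$. There is a finite mixture $Q_1$ of laws $(P^{\rm obs})^{\otimes n}$, each with $P\in\mathcal P$ and $\theta(P)=t$, such that

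$$d_{\rm TV}(MQ_0,MQ_1)\le1/100\quad\text{for every $\epsilon$-private }M .$$

*Proof.* 1. *Three bounds.* Apply Lemma 3 to the family of Lemma 4. With $\eta=3\sqrt t\le3/8$, part (b) gives $\mathrm{KL}(Q\,\|\,Q_0)\le36t\Lambda\le864n^2t^8$. Pinsker's inequality states that $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$ [Tsybakov, 2009, Lemma 2.5], and a Markov kernel cannot increase total variation. Together with parts (a) and (c), this yields

$$d_{\rm TV}(MQ,MQ_0)\le\min\{21\,nt^4,\ 24\,\epsilon n^2t^7\},\qquad d_{\rm TV}\big(M(P_1^{\rm obs})^{\otimes n},MQ_0\big)\le3\,\epsilon nt^2 .$$

2. *Selection.* By the definition of $r$, at least one of $nr^4$, $\epsilon n^2r^7$ and $\epsilon nr^2$ is at most 1. The corresponding bound is at most $24/64^2<1/100$. Take $Q_1=Q$ or $Q_1=(P_1^{\rm obs})^{\otimes n}$ accordingly. $\square$

## D Proofs of the main results

*Proof of Theorem 1.* 1. *Privacy.* By Lemma 1, a replacement moves $(S_N,S_D)$ by at most 12 in $\ell^1$. The joint Laplace density of scale $12/\epsilon$ then changes by a factor of at most $\exp(\epsilon)$. The outputs $\hat T,\hat I$ are measurable functions of the release, defined everywhere because $B\ge d_0>0$.

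2. *The clipped ratio.* Write

$$\bar S_D(\hat T-\theta)=(\hat TB-\theta\bar S_D)+\hat T(\bar S_D-B).$$

If $\hat T>\theta$, then $\hat T>-1$ and so $\hat TB\le\tilde S_N$. If $\hat T<\theta$, then $\hat T<1$ and so $\hat TB\ge\tilde S_N$. Lemma 1 gives $\bar S_D\ge3\mathcal A/40\ge d_0$, whence $|B-\bar S_D|\le|\tilde S_D-\bar S_D|$. In every case,

$$\bar S_D|\hat T-\theta|\le|\tilde S_N-\theta\bar S_D|+|\tilde S_D-\bar S_D| .$$

3. *Moments.* Each $\tilde S_\bullet$ has mean $\bar S_\bullet$ and standard deviation at most $(9W+288/\epsilon^2)^{1/2}\le3\sqrt W+17/\epsilon$. The triangle inequality in $L^2$ and Lemma 1 give

$$\begin{aligned}\{E(\hat T-\theta)^2\}^{1/2}&\le3h+24\delta^{1/5}+\frac{16}{3W}\Big(3\sqrt W+\frac{17}\epsilon\Big)\\&\le3h+24\delta^{1/5}+36\mathcal A^{-1/2}+454(\epsilon\mathcal A)^{-1}.\end{aligned}$$

All four coefficients are below $2^9$, so Cauchy–Schwarz bounds the square by $V$. Since $|\theta|\le1$, noncoverage implies $(\hat T-\theta)^2>10V$. This has probability at most $1/10$ by Markov's inequality. The length bound is immediate. $\square$

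*Proof of Theorem 2.* 1. *Upper bound.* If $r\ge1/8$, the constant estimator is private and has error at most $1\le8r$.

Otherwise $r/2\le h\le r<1/8$, the count $k=2h^{-4}\ge2$ is an integer, and $\delta=h^5$. Theorem 1 therefore applies. Here $r$ equals the maximum in its definition, so $nr^4$, $\epsilon n^2r^7$ and $\epsilon nr^2$ are all at least 1. Since

$$\mathcal A=\min\{nh,n^2h^6\}\ge\tfrac1{64}\min\{nr,n^2r^6\},$$

we obtain $\mathcal A^{-1}\le64r^2$ and $(\epsilon\mathcal A)^{-1}\le64r$. Consequently

$$V\le2^{20}(1+1+64+4096)r^2\le2^{33}r^2,\tag{4}$$

and $E|\hat T^*-\theta|\le\sqrt V\le2^{17}r$.

2. *Lower bound.* Take $t,Q_0,Q_1$ from Lemma 5. For an $\epsilon$-private estimator $T$, put $G_i=TQ_i$. Integrate $|y|+|y-t|\ge t$ against the minimum of the measures $G_0$ and $G_1$, whose mass is $1-d_{\rm TV}(G_0,G_1)$. This gives

$$\int|y|\,dG_0+\int|y-t|\,dG_1\ge0.99\,t .$$

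Each integral is an average of risks at laws in $\mathcal P$. The maximal risk is thus at least $0.495\,t\ge2^{-8}r$. $\square$

*Proof of Theorem 3.* 1. *Upper bound.* If $r\ge1/8$, both intervals equal $[-1,1]$, which is private, always covers, and has length $2\le16r$.

Otherwise $\mathrm{clip}_{[-B,B]}(\tilde S_N)=B\hat T^*$. The accepted set in Algorithm 2 is then the nonempty interval $\hat I^*$, so $I^*=\hat I^*$. Theorem 1 gives privacy and coverage. By (4), the length is at most $2\sqrt{10\cdot2^{33}}\,r\le2^{20}r$.

2. *Lower bound.* Let $I$ be feasible in Definition 2, and take $t,Q_0,Q_1$ from Lemma 5. The interval contains $0$ with probability at least $0.9$ under $Q_0$. It contains $t$ with probability at least $0.9$ under $Q_1$, and hence at least $0.89$ under $Q_0$. Under $Q_0$ it therefore contains both points, and so all of $[0,t]$, with probability at least $0.79$. Its expected length at $P_0$ is at least $0.79\,t\ge2^{-7}r$.

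3. *Comparison.* Combining these bounds with Theorem 2 gives

$$2^{-24}R_{n,\epsilon}\le2^{-7}r\le H_{n,\epsilon}\le2^{20}r\le2^{28}R_{n,\epsilon}.\qquad\square$$

## References

[S] Source manuscript on pure differentially private pointwise treatment-effect estimation and honest intervals. The copy used omits the title and authors; statement numbers refer to that copy.

Acharya, J., Sun, Z., and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*. arXiv:1707.05128.

Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *Algorithmic Learning Theory*. arXiv:2004.06830.

Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L., and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23, 11–29.

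Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* 34, 2061–2076.

Hou, Y., and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Kim, I. (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54, 4750–4755.

Polyanskiy, Y., and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory* 62, 3992–4002.

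Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48. arXiv:1902.10822.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
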